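# Optimal Rank Reduction for Nonsymmetric Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonsymmetric determinantal point processes (NDPPs) model both repulsion and attraction between items. Their scalable form uses a kernel $V(I+C)V^\top$, where $V$ holds $K$ features per item and $C$ is skew-symmetric. For symmetric DPPs, random projections can reduce a large $K$. We determine how far $K$ can be reduced for NDPPs. Suppose that $C$ has eigenvalues $\pm i\lambda_1,\pm i\lambda_2,\dots$ with $\lambda_1\ge\lambda_2\ge\dots\ge0$, and that the mean subset size is at most $k$. For every $C$, the rank needed to preserve the distribution within a small total variation distance $\varepsilon$ is, in the worst case over $V$,

$$\Theta\Big(\min\Big\{K,\ \min_{r\ge0}\big(r+k(1+\lambda_{r+1}^2)/\varepsilon^2\big)\Big\}\Big).$$

The upper bound comes from a complex Gaussian sketch with one scalar correction. It runs in time linear in the number of items and returns a valid kernel of the same form. The lower bound holds against all low-rank kernels, however they are found. In particular, some NDPPs with mean subset size at most one cannot be compressed by more than a constant factor.

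## 1 Introduction

Determinantal point processes (DPPs) are a standard model for choosing subsets of a large collection, with applications in summarization and recommendation (Kulesza & Taskar, 2012). A symmetric kernel makes items repel one another. Nonsymmetric DPPs (NDPPs) also allow attraction, which improves predictions on shopping data (Gartrell et al., 2019). Gartrell et al. (2021) made NDPP learning and inference linear in the number of items $M$. The kernel in their experiments is

$$L=V(I+C)V^\top,\qquad V\in\mathbb R^{M\times K},\quad C=-C^\top\in\mathbb R^{K\times K}.\tag{1}$$

Their runtimes contain a term $MK^2$, so $K$ must be moderate. When it is large, they suggest random projections, citing a result for symmetric DPPs (Gillenwater et al., 2012). Separately, they leave $C$ unregularized and ask what its parameters mean.

We ask whether the rank of an NDPP can really be reduced as it can in the symmetric case. In general it cannot, and the parameters of $C$ measure the obstruction. Our contributions are as follows.

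**Compression.** We give a sketch that keeps the $r$ largest blocks of $C$ and compresses the rest to rank $O(k(1+\lambda_{r+1}^2)/\varepsilon^2)$, where $k$ bounds the mean subset size and $\varepsilon$ is the total variation error. This rank has no further dependence on $M$ or $K$.

**Optimality.** For every $C$, we prove a matching lower bound. The approximating kernel may depend arbitrarily on $L$, and it need not have the form (1) or be positive semidefinite.

**Inference.** A larger sketch preserves all principal minors up to a given size, so it can be used before maximum a posteriori (MAP) inference.

As far as we know, these are the first dimension reduction guarantees for NDPPs. All of our results are theoretical.

## 2 Background

A real $M\times M$ matrix $L$ is a $P_0$-matrix if all its principal minors are nonnegative. Such a kernel defines the distribution

$$\mathbb P_L(Y)=\det(L_Y)/\det(I+L),\qquad Y\subseteq\{1,\dots,M\}.$$

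We call $\mathbb E|Y|$ its *mean size*, and write $\mathrm{TV}(L,L')=\frac12\sum_Y|\mathbb P_L(Y)-\mathbb P_{L'}(Y)|$.

A matrix whose symmetric part is positive semidefinite (PSD) is a $P_0$-matrix (Gartrell et al., 2019, Lemma 1). Hence (1) is always a valid kernel. Every kernel with a positive definite symmetric part has the form (1), with $K=M$.

After an orthogonal change of feature basis, $C$ is block-diagonal with blocks

$$\lambda_jJ,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\lambda_1\ge\lambda_2\ge\dots\ge0,$$

and one extra zero if $K$ is odd. We call the $\lambda_j$ the *block parameters*, and set $\lambda_j=0$ for $j>K/2$. Throughout, $k\ge1$ is an integer, $\|\cdot\|$ is the operator norm, and $\operatorname{Re}$ acts entrywise. All implicit constants are absolute.

For symmetric kernels, a Gaussian projection to dimension $O(k^2\log M/\varepsilon^2)$ preserves all principal minors of size at most $k$ within a factor $1\pm\varepsilon$ (Magen & Zouzias, 2008; see Deshpande & Rademacher, 2010, Theorem 19). Gillenwater et al. (2012) deduced a total variation bound for DPPs conditioned on size $k$. Nyström approximations of symmetric DPPs were analyzed by Affandi et al. (2013). For NDPPs, Ishibashi et al. (2026) study the skew-symmetric rank needed to reproduce clustered pairwise interactions exactly, with the symmetric part held fixed. We allow approximation, and we let the whole kernel change.

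The usual projection behaves badly on (1). Let $G\in\mathbb R^{K\times d}$ have independent $N(0,1/d)$ entries, and replace $(V,C)$ by $(VG,G^\top CG)$. Take two items whose features are orthonormal vectors in $\ker C$. Their skew-symmetric interaction is originally zero. After projection, its mean square is $(1-1/d)\|C\|_F^2/d^2$. This can be of order $K/d^2$ even when $\|C\|\le1$.

## 3 New kernel sketch and scalable compression

We first express part of the kernel through a Hermitian PSD matrix. Fix $0\le r\le K/2$ and $\lambda\ge\lambda_{r+1}$. Let $\Pi$ be the orthogonal projector onto the complement of the first $r$ blocks, and define

$$\Sigma=\Pi-i\,\Pi C/\lambda,\qquad\omega_0=1+i\lambda,\tag{2}$$

with $\Sigma=\Pi$ if $\lambda=0$. Since $\|\Pi C\|\le\lambda$, the matrix $\Sigma$ is Hermitian PSD with $\|\Sigma\|\le2$. Moreover, $\operatorname{Re}(\omega_0\Sigma)=\Pi(I+C)$.

We replace $\Sigma$ by a sample covariance matrix of rank at most $m$. This biases the minors. A bias common to all subsets disappears on normalization, but here the bias varies with the subset. We remove the first-order variation by changing $\omega_0$ to a nearby complex number $\omega$.

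---
**Algorithm 1** Rank reduction for NDPPs

1. **Input:** $V$, $C$, integers $r$ and $m$, and $\lambda\ge\lambda_{r+1}$ (by default, $\lambda=\lambda_{r+1}$).
2. Compute $\Pi,\Sigma,\omega_0$ as in (2).
3. $s_*\leftarrow\operatorname{tr}\big[(I+V^\top V(I+C))^{-1}V^\top V\Sigma\big]$
4. $\omega\leftarrow\big(1/\omega_0-s_*/(2m)\big)^{-1}$
5. $Z\leftarrow\Sigma^{1/2}G$, where $G\in\mathbb C^{K\times m}$ has independent standard complex Gaussian entries.
6. **Return** $\widetilde L=V\big[(I-\Pi)(I+C)+\operatorname{Re}(\omega ZZ^*)/m\big]V^\top$ in factored form.
---

To obtain the factored form, write $VZ=P+iQ$ and $\omega=a+ib$. Then

$$V\operatorname{Re}(\omega ZZ^*)V^\top=\begin{pmatrix}P&Q\end{pmatrix}\begin{pmatrix}aI&bI\\-bI&aI\end{pmatrix}\begin{pmatrix}P^\top\\Q^\top\end{pmatrix}.\tag{3}$$

If $a>0$, then $\widetilde L$ has the form (1), with $r$ original blocks and $m$ new blocks of parameter $|b|/a$.

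Line 4 is a complex analogue of the scalar corrections used to debias inverses of sketched symmetric matrices (Dereziński et al., 2020; 2021). The next lemma describes its effect on determinants. All proofs are in Appendix A.

**Lemma 1.** *There is a constant $c_0>0$ with the following property. Let $W\in\mathbb R^{n\times n}$ be invertible, and let $\Sigma\in\mathbb C^{n\times n}$ be Hermitian PSD with $\|\Sigma\|\le2$. Let $Z=\Sigma^{1/2}G$, where $G$ is $n\times m$ standard complex Gaussian. Take complex numbers $\omega_0\ne0$ and $s_*$ such that $u=\omega_0s_*/(2m)$ satisfies $|u|\le1/2$. Set*

$$\omega=\frac{\omega_0}{1-u},\qquad\widetilde W=W-\operatorname{Re}(\omega_0\Sigma)+\frac{\operatorname{Re}(\omega ZZ^*)}m,\qquad\chi=|(1-u)e^u|^{-2m},$$

$$\Delta=\frac{|\omega_0|^2}{m}\Big(\|W^{-1}\|_F^2+\big|\operatorname{tr}(W^{-1}\Sigma)-s_*\big|^2\Big).$$

*If $\Delta\le c_0$, then $R=\det\widetilde W/(\chi\det W)$ satisfies $\mathbb ER=1+O(\Delta)$ and $\mathbb E(R-1)^2=O(\Delta)$.*

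The factor $\chi$ can be exponentially far from one, but it does not depend on $W$. It is therefore the same for every minor and for the normalizing constant.

**Theorem 1.** *Let $L$ have the form (1) and mean size at most $k$, and let $m\ge2k(1+\lambda^2)$. Algorithm 1 returns a kernel of the form (1), with inner dimension $2r+2m$, such that*

$$\mathbb E\,\mathrm{TV}(L,\widetilde L)=O\Big(\sqrt{k(1+\lambda^2)/m}\Big).$$

*For $m\le K$, it runs in $O(MK^2+K^3)$ time.*

## 4 Optimality of the rank

A method that fits a new kernel to $L$ might be expected to do better than a sketch. To compare with all such methods, let $\operatorname{rank}_\varepsilon(L)$ be the least rank of a $P_0$-matrix $L'$ with $\mathrm{TV}(L,L')\le\varepsilon$. Define

$$d_*(C,k,\varepsilon)=\min\Big\{K,\ \min_{r\ge0}\Big(r+\frac{k(1+\lambda_{r+1}^2)}{\varepsilon^2}\Big)\Big\}.$$

**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that the following holds for every skew-symmetric $C\in\mathbb R^{K\times K}$, every $k\ge1$, and every $0<\varepsilon\le\varepsilon_0$:*

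$$\max_V\ \operatorname{rank}_\varepsilon\big(V(I+C)V^\top\big)=\Theta\big(d_*(C,k,\varepsilon)\big).$$

*The maximum is over all $M$ and all $V\in\mathbb R^{M\times K}$ for which the mean size is at most $k$. The lower bound is attained with $M\le K^3$.*

This gives the block parameters an operational meaning. A block can be kept at a cost of two dimensions. Alternatively, all blocks with parameter at most $\lambda$ can be compressed together, at a total cost of order $k(1+\lambda^2)/\varepsilon^2$. In the worst case, no method improves on the best combination of these two options by more than a constant factor.

The hard instance has $k$ groups of items that share one feature space. A martingale inequality shows that total variation error $\varepsilon$ forces error $O(\varepsilon/\sqrt k)$ on most interactions within some group. A counting argument then shows that no low-rank kernel is this accurate.

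**Corollary 1.** *Let $0<\varepsilon\le\varepsilon_0$. Among kernels (1) with mean size at most $k$, the largest value of $\operatorname{rank}_\varepsilon$ is*

1. *$\Theta(\min\{K,\ k(1+\lambda^2)/\varepsilon^2\})$ under the constraint $\|C\|\le\lambda$;*
2. *$\Theta(\min\{K,\ k/\varepsilon^2+F\sqrt k/\varepsilon\})$ under the constraint $\|C\|_F\le F$;*
3. *$\Theta(K)$ if $C$ is unconstrained, even for $k=1$ and $\varepsilon=\varepsilon_0$.*

Thus a norm constraint on $C$ guarantees compressibility. Without one, the required rank can be $\Omega(M^{1/3})$ at constant mean size and constant error, so no bound polynomial in $k$, $1/\varepsilon$ and $\log M$ is possible.

## 5 MAP inference

MAP inference maximizes $\det(L_Y)$ subject to $|Y|=k$. The maximizer may have tiny probability, so a total variation bound is not enough. The next result extends the guarantee of Magen & Zouzias (2008) to NDPPs. Here $k$ is the cardinality budget, and the mean size is unrestricted.

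**Theorem 3.** *There is a constant $A$ with the following property. Let $\varepsilon,\delta\in(0,1)$, and run Algorithm 1 with line 4 replaced by $\omega\leftarrow\omega_0$ and with*

$$m\ge A(1+\lambda^2)\,k\big(k\log(2M)+\log(1/\delta)\big)/\varepsilon^2.$$

*With probability at least $1-\delta$, all sets with $|Y|\le k$ satisfy*

$$e^{-\varepsilon}\det(L_Y)\le\det(\widetilde L_Y)\le e^{\varepsilon}\det(L_Y).$$

Any MAP algorithm, including the greedy algorithm of Gartrell et al. (2021), can therefore be run on $\widetilde L$. An $\alpha$-approximate maximizer of the determinant for $\widetilde L$ is an $\alpha e^{2\varepsilon}$-approximate maximizer for $L$. We do not claim that the rank in Theorem 3 is optimal. Table 1 collects the bounds.

**Table 1:** Rank after compression, at constant success probability.

| Result | Kernels | What is preserved | Rank |
|---|---|---|---|
| Magen & Zouzias (2008); Gillenwater et al. (2012) | symmetric | minors of size $\le k$; distribution given size $k$ | $O(k^2\log M/\varepsilon^2)$ |
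| Theorem 3 | nonsymmetric | the same | $O(r+(1+\lambda_{r+1}^2)k^2\log M/\varepsilon^2)$ |
| Theorems 1 and 2 | nonsymmetric | distribution with mean size $\le k$ | $\Theta(d_*(C,k,\varepsilon))$ |

## 6 Conclusion

The spectrum of $C$ determines, up to constants, the worst-case rank needed to approximate an NDPP, and a corrected complex sketch attains this rank. It remains to find the optimal rank for preserving all small minors, and to measure how quickly the block parameters decay in kernels learned from data.

## A Proofs

We use the following published results.

- **(F1)** If $G$ is $n\times m$ standard Gaussian, then $\|GG^*/m-I\|=O(\sqrt{(n+t)/m}+(n+t)/m)$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Theorem 4.6.1). The complex case follows by stacking real and imaginary parts.
- **(F2)** For $q\le n$, the singular values of a real $n\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).
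- **(F3)** A locally Lipschitz, square-integrable function of a standard Gaussian vector satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ (the Gaussian Poincaré inequality).
- **(F4)** A finite martingale with differences $D_b$ and final value $\xi$ satisfies $\Pr(\sum_bD_b^2>t^2)\le3\,\mathbb E|\xi|/t$ (Burkholder, 1973, Theorem 3.1).
- **(F5)** If $h\ge v$, then $h$ real polynomials of degree at most $D$ in $v$ variables realize at most $(4eDh/v)^v$ sign patterns in $\{\pm1\}^h$ (Warren, 1968).

### A.1 Proof of Lemma 1

Put $\kappa=|\omega_0|^2/m$, $\nu=\|W^{-1}\|_F^2$ and $s=\operatorname{tr}(W^{-1}\Sigma)$. It suffices to show that $\mathbb ER^p=1+O(\Delta)$ for $p=1,2$. We use Carleman's inequality,

$$|\det(I+F)e^{-\operatorname{tr}F}|\le e^{\|F\|_F^2/2}.\tag{4}$$

It follows by applying $|(1+\mu)e^{-\mu}|^2\le e^{|\mu|^2}$ to the eigenvalues of $F$.

**An exact formula.** We use Grassmann integration; see Caracciolo et al. (2013, Appendix A). Take anticommuting generators $\theta_{a,j}$, for $1\le a\le2p$ and $1\le j\le n$, grouped into vectors $\theta_a$. Pair each odd $a$ with $a+1$, and let $a'$ denote the partner of $a$. Write

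$$[X]=\sum_{a\text{ odd}}\theta_a^\top X\theta_{a+1}.$$

Let $\int$ extract the top-degree coefficient. With a suitable ordering of the generators,

$$\int e^{[X]}=(\det X)^p,\qquad\Big(\int e^{\theta^\top B\theta/2}\Big)^2=\det B\quad\text{for }B=-B^\top.\tag{5}$$

The elements $\zeta_{ab}=\theta_a^\top\Sigma\theta_{b'}$ commute and form a $2p\times2p$ matrix $\zeta$. Let $\Omega$ be diagonal, with entries $\omega/(2m)$ in odd positions and $-\bar\omega/(2m)$ in even positions. Define $\Omega_0$ in the same way from $\omega_0$.

For a column $z$ of $Z$, put $\xi_a=\theta_a^\top z$ and $\bar\xi_a=\theta_a^\top\bar z$. Then

$$[\operatorname{Re}(\omega zz^*)/m]=\sum_a\Omega_{aa}\,\xi_a\bar\xi_{a'}.$$

Each summand has square zero. For $S\subseteq\{1,\dots,2p\}$, Wick's formula expresses $\mathbb E\prod_{a\in S}\xi_a\bar\xi_{a'}$ as a sum over permutations of $S$. Reordering the generators contributes the sign of the permutation, so this expectation equals $\det(\zeta_S)$. Hence

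$$\mathbb E\,e^{[\operatorname{Re}(\omega zz^*)/m]}=\det(I+\Omega\zeta).$$

Also, $[\operatorname{Re}(\omega_0\Sigma)]=m\operatorname{tr}(\Omega_0\zeta)$.

For an entire function $F$ on $\mathbb C^{2p\times2p}$, define $\Lambda(F)=(\det W)^{-p}\int F(\zeta)e^{[W]}$. Since the $\zeta_{ab}$ are nilpotent, $\Lambda$ depends on finitely many Taylor coefficients of $F$. It is therefore continuous under locally uniform convergence. Independence of the columns of $Z$ gives

$$\mathbb E\Big(\frac{\det\widetilde W}{\det W}\Big)^p=\Lambda(\Psi),\qquad\Psi(x)=\big(\det(I+\Omega x)\,e^{-\operatorname{tr}(\Omega_0x)}\big)^m.\tag{6}$$

**Bounding $\Lambda$.** Let $x^0_{ab}=\Lambda(x_{ab})$. Differentiating (5) gives $x^0_{aa}=s$ for odd $a$. Since $W$ is real and $\Sigma^\top=\bar\Sigma$, it also gives $x^0_{aa}=-\bar s$ for even $a$. The off-diagonal entries of $x^0$ vanish, because every monomial of $e^{[W]}$ has equal degree in $\theta_a$ and $\theta_{a'}$.

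Write $\langle t,x\rangle=\sum t_{ab}x_{ab}$ and $f(t)=\Lambda(e^{\langle t,x-x^0\rangle})$. Then $f(0)=1$ and $\nabla f(0)=0$.

There are skew-symmetric matrices $B$ and $E_t$ with $[W]=\theta^\top B\theta/2$ and $\langle t,\zeta\rangle=\theta^\top E_t\theta/2$. They satisfy $\|B^{-1}\|_F^2=2p\nu$ and $\|E_t\|\le4\|t\|_F$. By (5),

$$\Lambda(e^{\langle t,x\rangle})^2=\det(I+B^{-1}E_t).$$

Comparing linear terms shows that $\operatorname{tr}(B^{-1}E_t)=2\langle t,x^0\rangle$. Thus (4) yields

$$|f(t)|\le e^{16\nu\|t\|_F^2}.\tag{7}$$

**Bounding $\Psi$.** Let $x^\star$ be $x^0$ with $s$ replaced by $s_*$. The definition of $\omega$ says exactly that $(I+\Omega x^\star)^{-1}\Omega=\Omega_0$. Also, $1+\omega s_*/(2m)=1/(1-u)$. Consequently,

$$\Psi(x^\star+y)=\chi^p\big(\det(I+\Omega_0y)\,e^{-\operatorname{tr}(\Omega_0y)}\big)^m.\tag{8}$$

By (4), this has modulus at most $\chi^pe^{\kappa\|y\|_F^2/8}$. Since $\|x^0-x^\star\|_F^2\le4|s-s_*|^2$, we obtain

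$$|\Psi(x^0+y)|\le\chi^pe^{\Delta}e^{\kappa\|y\|_F^2/4}.\tag{9}$$

Put $v=\omega_0(s-s_*)/(2m)$, so that $m|v|^2\le\Delta/4$. Then (8) also gives

$$\Psi(x^0)=\chi^p|(1+v)e^{-v}|^{2pm}=\chi^p(1+O(\Delta)).\tag{10}$$

**Combining the bounds.** Expanding $\Psi$ at $x^0$ gives a sum over multi-indices,

$$\Lambda(\Psi)=\sum_\alpha\frac{\partial^\alpha\Psi(x^0)\,\partial^\alpha f(0)}{\alpha!}.$$

The term $\alpha=0$ is (10), and the terms with $|\alpha|=1$ vanish.

If an entire function satisfies $|F(y)|\le e^{b\|y\|_F^2}$, then Cauchy's estimate with radii $\sqrt{\alpha_j/(2b)}$ gives

$$|\partial^\alpha F(0)|\le\alpha!\prod_j(2eb/\alpha_j)^{\alpha_j/2}.$$

Apply this to (7) and (9), and use $\alpha_j!\le\alpha_j^{\alpha_j}$. The term indexed by $\alpha$ then has modulus at most $\chi^pe^\Delta(4e\sqrt{\kappa\nu})^{|\alpha|}$. There are at most 16 variables, and $\kappa\nu\le\Delta\le c_0$. For small $c_0$, the terms with $|\alpha|\ge2$ therefore sum to $O(\chi^p\Delta)$. By (6), $\mathbb ER^p=1+O(\Delta)$. ∎

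### A.2 Proof of Theorem 1

Put $\kappa=(1+\lambda^2)/m$ and $\eta^2=\kappa k\le1/2$.

**Minors.** If $V_Y$ has dependent rows, then $\det(V_YXV_Y^\top)=0$ for every $X$, and we may ignore $Y$. Otherwise, write $V_Y=T_YU_Y^\top$, where $T_Y$ is invertible and $U_Y$ is real with orthonormal columns. Then

$$\det(V_YXV_Y^\top)=\det(T_Y)^2\det(U_Y^\top XU_Y).$$

Set $W_Y=I+U_Y^\top CU_Y$ and $s_Y(X)=\operatorname{tr}(W_Y^{-1}U_Y^\top XU_Y)$. The symmetric part of $W_Y$ is $I$, so $\|W_Y^{-1}\|\le1$ and $\|W_Y^{-1}\|_F^2\le|Y|$.

**The normalizing constant.** Write $V^\top V=UD^2U^\top$, where $D$ is positive diagonal and $U^\top U=I$. Then

$$\det(I+VXV^\top)=\det(D)^2\det(D^{-2}+U^\top XU).$$

Set $S=D^{-2}+I$, $W=S+U^\top CU$ and $s(X)=\operatorname{tr}(W^{-1}U^\top XU)$. Both $s(\Sigma)$ and $s_*$ equal the derivative of $\log\det(I+L+tV\Sigma V^\top)$ at zero, so they coincide.

Differentiating $\log\det(I+tL)$ at $t=1$ gives

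$$\mathbb E|Y|=\operatorname{tr}W^{-1}+\operatorname{tr}(W^{-1}U^\top CU).$$

The second trace equals $\sum_j\mu_j^2/(1+\mu_j^2)\ge0$, where $i\mu_j$ are the eigenvalues of $S^{-1/2}U^\top CUS^{-1/2}$. The first equals $\operatorname{tr}(W^{-1}SW^{-\top})\ge\|W^{-1}\|_F^2$. Hence $\|W^{-1}\|_F^2\le k$.

**Concentration of $s_Y$.** Let $X$ be real with $\|X\|\le1$. Differentiate the identity

$$\det(I+L+tVXV^\top)=\sum_Y\det(L_Y+tV_YXV_Y^\top)$$

once and twice at zero. For $Y\sim\mathbb P_L$, this gives $\mathbb Es_Y(X)=s(X)$ and

$$\operatorname{Var}s_Y(X)=\mathbb E\operatorname{tr}\big[(W_Y^{-1}U_Y^\top XU_Y)^2\big]-\operatorname{tr}\big[(W^{-1}U^\top XU)^2\big]\le2k.$$

Apply this to the real and imaginary parts of $\Sigma$, and recall that $|s_Y(\Sigma)|\le2|Y|$. With $\Delta_Y=\kappa(|Y|+|s_Y(\Sigma)-s_*|^2)$, we get

$$|s_*|\le2k,\qquad\mathbb E_{Y\sim\mathbb P_L}\Delta_Y\le5\eta^2.\tag{11}$$

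In particular, $|u|\le|\omega_0|k/m\le1/2$, and

$$|\omega-\omega_0|\le2\eta^2,\qquad|\log\chi|=O(k\eta^2).\tag{12}$$

Moreover, $\operatorname{Re}(1/\omega)\ge1/(1+\lambda^2)-k/m>0$. By (3), the output has the stated form.

**Total variation.** We may assume $\eta^2\le c_0$, since otherwise the bound is trivial. Define

$$R_Y=\frac{\det\widetilde L_Y}{\chi\det L_Y}\ge0,\qquad\bar R=\sum_Y\mathbb P_L(Y)R_Y=\frac{\det(I+\widetilde L)}{\chi\det(I+L)}.$$

Apply Lemma 1 to $(W,U^\top\Sigma U)$ and to each $(W_Y,U_Y^\top\Sigma U_Y)$. It gives $\mathbb E_Z\bar R=1+O(\eta^2)$, together with

$$\mathbb E_Z(\bar R-1)^2=O(\eta^2),\qquad\mathbb E_Z(R_Y-1)^2=O(\Delta_Y)\quad\text{if }\Delta_Y\le c_0.\tag{13}$$

Since $(1-R_Y)_+\le1$, we have $\mathbb E_Z(1-R_Y)_+=O(\sqrt{\Delta_Y})$ for every $Y$, including those with $\Delta_Y>c_0$.

Finally, $\mathbb P_{\widetilde L}(Y)=\mathbb P_L(Y)R_Y/\bar R$. The triangle inequality gives

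$$\mathrm{TV}(L,\widetilde L)\le\sum_Y\mathbb P_L(Y)|R_Y-1|=\bar R-1+2\sum_Y\mathbb P_L(Y)(1-R_Y)_+.$$

By (11) and Jensen's inequality, the right side has expectation $O(\eta)$.

For $m\le K$, the algorithm uses a constant number of products of $V$ with matrices of at most $K$ columns, and a constant number of $K\times K$ products and factorizations. This gives the runtime. ∎

### A.3 Proof of Theorem 2

The upper bound follows from Theorem 1 and the fact that $\operatorname{rank}L\le K$. For the lower bound we use the following lemma, proved in Appendix A.4.

**Lemma 2.** *There are constants $\eta_0,c_1,c_2\in(0,1/2)$ with the following property. Let $k,m\ge1$ be integers and let $\lambda\in\{0\}\cup[1,\infty)$. Suppose that $\eta=\sqrt{k(1+\lambda^2)/m}\le\eta_0$. Then there is a kernel $L=V'(I+C')V'^\top$ on at most $2km^2$ items such that:*

- *$C'$ consists of $k+m$ blocks, each with parameter at most $2\lambda$;*
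- *$L$ has mean size at most $k$;*
- *$\mathrm{TV}(L,L')>c_2\eta$ for every $P_0$-matrix $L'$ of rank at most $c_1m$.*

**Embedding into a given $C$.** Put $j=2(k+m)$, and suppose that $K\ge2j$ and $\lambda_j\ge2\lambda$. Assign two of the first $j$ blocks of $C$ to each block of $C'$. Let these two blocks have bases $(e_1,e_2)$ and $(e_3,e_4)$, and let $\mu\ge2\lambda$ be the parameter of the first. The compression of $C$ to the orthonormal pair

$$e_1,\qquad e_2\cos t+e_3\sin t$$

is $(\mu\cos t)J$, which equals the desired block for a suitable $t$. Different pairs do not interact. Thus $I+C'=O(I+C)O^\top$ for some matrix $O$, and $V=V'O$ realizes $L$ with the given $C$.

**Choosing parameters.** Let $\varepsilon_0=c_2\eta_0$, $c_3=\min\{1/8,c_2^2/10\}$ and $m=\lfloor c_3d_*\rfloor$.

Suppose first that $m<2k/\eta_0^2$. Then $d_*=O(n)$, where $n=\min\{k,K\}$. Let $V$ be a large multiple of the first $n$ rows of $I_K$. The full set of $n$ items then has probability above $1/2$, while any kernel of rank below $n$ gives it probability zero. So $\operatorname{rank}_\varepsilon\ge n$.

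Otherwise $k\le m$, and $j=2(k+m)\le d_*/2\le K/2$. Taking $r=j-1$ in the definition of $d_*$ gives

$$\frac{k(1+\lambda_j^2)}m\ge\frac{\varepsilon^2d_*}{2m}\ge\frac{5\varepsilon^2}{c_2^2}.$$

If $\lambda_j<2$, take $\lambda=0$. If $\lambda_j\ge2$, take the largest $\lambda\in[1,\lambda_j/2]$ for which $\eta\le\eta_0$; the value $\lambda=1$ is feasible. In both cases $\varepsilon/c_2\le\eta\le\eta_0$. Lemma 2 and the embedding give $\operatorname{rank}_\varepsilon>c_1m=\Omega(d_*)$, on at most $2km^2\le K^3$ items. ∎

### A.4 Proof of Lemma 2

We take $\eta_0$ sufficiently small throughout. In particular, $m\ge\eta_0^{-2}$ is large.

**Construction.** Let $q=\lfloor m/100\rfloor$ and $N=q^2$. There are $k$ *groups*, each made of two *classes* of $N$ items, so $M=2kN$. Let $B$ be the $2\times2$ all-ones matrix if $\lambda=0$, and let $B=I+J$ otherwise. Define

$$H=I_k\otimes B\otimes\mathbf 1_N\mathbf 1_N^\top+I_M,\qquad L^0=H/(20N),\qquad\mathbb P^0=\mathbb P_{L^0}.$$

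Under $\mathbb P^0$ the groups are independent. The absolute values of the eigenvalues of each group's kernel sum to at most $(2+2\sqrt2)/20<1/4$. Hence $\log\det(I+L^0)\le k/4$.

The eigenvalues $\mu$ of any kernel $L$ of the form (1) have nonnegative real part. Therefore

$$\mathbb E|Y|=\sum_\mu\operatorname{Re}\frac{\mu}{1+\mu}\le\sum_\mu\big(1-|1+\mu|^{-2}\big)\le2\log\det(I+L).\tag{14}$$

In particular, $L^0$ has mean size at most $k$.

The first summand of $H$ has the form (1) with $k$ blocks, all of parameter zero or all of parameter one. Apply Algorithm 1 to $L^0$ with the given $\lambda$ and $m$, keeping these $k$ blocks and sketching the summand $I_M$. Thus $\Sigma=\Pi$, and the output is

$$L=\frac{H+E}{20N},\qquad E=\frac{\operatorname{Re}(\omega ZZ^*)}m-I_M,$$

where $Z$ is now $M\times m$ standard complex Gaussian.

If $\lambda=0$, then $s_*$ and $\omega$ are real. If $\lambda\ge1$, then (12) gives $|\operatorname{Im}\omega|/\operatorname{Re}\omega\le2\lambda$. So $L$ has the required block structure. We use $R_Y$, $\bar R$ and $\Delta_Y$ from Appendix A.2, with $L^0$ as the input kernel.

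**Types.** The *type* of $Y$ lists its number of items in each class. Both $\mathbb P^0(Y)$ and $\Delta_Y$ depend only on the type. Given the type, the intersections $Y_1,\dots,Y_k$ of $Y$ with the groups are independent and uniform under $\mathbb P^0$.

Call a group *good* if $Y$ contains exactly one item from each of its classes. Since $\det(I+B)\ge3$, this has probability at least $\pi_0=3e^{-1/4}/400$. Call $Y$ *regular* if it has at least $\pi_0k/2$ good groups and $\Delta_Y\le20\eta^2/\pi_0$.

The first condition holds with probability at least $\pi_0/2$. By (11), the second fails with probability at most $\pi_0/4$. Thus regular sets have total probability at least $\pi_0/4$. They also satisfy $|Y|=O(k)$.

Let $\ell(Y)=\operatorname{tr}(H_Y^{-1}E_Y)$. We need two further lemmas, proved in Appendices A.5 and A.6.

**Lemma 3.** *For each regular $Y$, there is a number $a_Y$, depending only on its type, such that $\mathbb E_Z|R_Y-a_Y-\ell(Y)|=O(\eta^{3/2})$.*

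**Lemma 4.** *There is a constant $c_1>0$ such that the following holds for large $m$. Let $g_x,h_y\in\mathbb R^{2m}$, for $1\le x,y\le N$, be independent standard Gaussian vectors. Put $\Xi_{xy}=g_x^\top h_y/\sqrt{2m}$ and $d=\lfloor c_1m\rfloor$. With probability $1-e^{-\Omega(m)}$, no real matrix of the form*

$$F_{xy}=u_x^\top Q_yw_x+\alpha_x+\beta_y,\qquad u_x,w_x\in\mathbb R^d,\quad Q_y\in\mathbb R^{d\times d},\tag{15}$$

*is within $10^{-3}$ of $\Xi$ on at least $98\%$ of the entries.*

**The interaction within a group.** Since $H$ is block-diagonal over the groups, $\ell(Y)=\sum_b\ell_b(Y_b)$. Suppose that $Y_b=\{x,y\}$, with $x$ in the first class and $y$ in the second. Inverting $I+B$ gives

$$\ell_b(\{x,y\})=\alpha_x+\beta_y+\operatorname{Re}\big(\gamma(ZZ^*)_{xy}\big)/m.$$

Here $\alpha_x$ and $\beta_y$ are the diagonal contributions. The coefficient is $\gamma=-\frac23\operatorname{Re}\omega$ if $\lambda=0$, and $\gamma=\frac{2i}5\operatorname{Im}\omega$ otherwise. By (12), $|\gamma|\ge|\omega_0|/5$.

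Absorb the phase of $\gamma$ into the rows of $Z$ in the first class, and identify $\mathbb C^m$ with $\mathbb R^{2m}$. We obtain

$$\ell_b(\{x,y\})=\alpha_x+\beta_y+\sigma\,\Xi^{(b)}_{xy},\qquad\sigma=\frac{|\gamma|}{\sqrt{2m}}\ge\frac{\eta}{8\sqrt k},\tag{16}$$

where $\Xi^{(b)}$ is distributed as in Lemma 4.

**Fixing $Z$.** Each of the following events has probability at least $0.9$:

1. $\sum_{Y\text{ regular}}\mathbb P^0(Y)|R_Y-a_Y-\ell(Y)|=O(\eta^{3/2})$, by Lemma 3 and Markov's inequality.
2. $\bar R\le1.1$, by (13).
3. The conclusion of Lemma 4 holds for all $k\le m$ matrices $\Xi^{(b)}$.

Fix $Z$ satisfying all three. By (12) and (14), the mean size of $L$ is at most

$$2\big(k/4+\log\chi+\log1.1\big)\le k.$$

**Excluding a low-rank approximation.** Suppose that $L'_{xy}=u_x^\top w_y$ with vectors in $\mathbb R^d$, and that $\mathrm{TV}(L,L')\le c_2\eta$. Put $R'_Y=\bar R\,\mathbb P_{L'}(Y)/\mathbb P^0(Y)$. Then

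$$\sum_Y\mathbb P^0(Y)|R'_Y-R_Y|=2\bar R\,\mathrm{TV}(L,L')\le3c_2\eta.$$

Let $\xi(Y)=R'_Y-a_Y-\ell(Y)$. Regular sets have constant probability, so there is a regular type conditional on which

$$\mathbb E|\xi|\le\tau,\qquad\text{where }\tau=O\big((\sqrt\eta+c_2)\eta\big).$$

Condition on this type, and let $g\ge\pi_0k/2$ be its number of good groups. Now $a_Y$ is constant, and $R'_Y$ is a constant multiple of $\det L'_Y$.

Reveal $Y_1,\dots,Y_k$ in order, and let $D_b$ be the martingale differences of $\xi$. By (F4), $\sum_bD_b^2\le(300\tau)^2$ with probability at least $0.99$. On that event, at most $1\%$ of the good groups have $|D_b|>3000\tau/\sqrt g$. By averaging, there are a good group $b$ and values of $Y_1,\dots,Y_{b-1}$ such that

$$|D_b|\le3000\tau/\sqrt g\quad\text{for at least }98\%\text{ of the pairs }Y_b=\{x,y\}.\tag{17}$$

When the other items are fixed, $\det L'_Y$ is bilinear in $(u_x,w_x)$, because $u_x$ enters only its row $x$ and $w_x$ only its column $x$. Its average over $Y_{b+1},\dots,Y_k$ is therefore a bilinear form in $(u_x,w_x)$ whose coefficients depend only on $y$. By (16),

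$$D_b=\sigma\big(F_{xy}-\Xi^{(b)}_{xy}\big)$$

for a matrix $F$ of the form (15). By (17), $|F_{xy}-\Xi^{(b)}_{xy}|=O(\sqrt\eta+c_2)$ on at least $98\%$ of the entries. For small enough $\eta_0$ and $c_2$, this contradicts event 3. ∎

### A.5 Proof of Lemma 3

Let $n=|Y|=O(k)$. The symmetric part of $H_Y$ is at least $I$, so $\|H_Y^{-1}\|\le1$. Write

$$E_Y=\operatorname{Re}\big(\omega(Z_YZ_Y^*/m-I)\big)+(\operatorname{Re}\omega-1)I.$$

By (F1) and (12), $\mathbb E\|E_Y\|^2=O(\eta^2)$ and $\mathbb E\|Z_Y\|^2=O(m)$.

On the convex set of real matrices with $\|X\|\le\sqrt\eta$, define

$$\varphi(X)=\log\det(I+H_Y^{-1}X)-\operatorname{tr}(H_Y^{-1}X).$$

Its gradient has Frobenius norm

$$\|(I+H_Y^{-1}X)^{-1}H_Y^{-1}-H_Y^{-1}\|_F\le2\sqrt{\eta n}.$$

Extend $\varphi$ to all real matrices by composing it with the Euclidean projection onto this convex set. This preserves the Lipschitz constant.

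The differential of $Z_Y\mapsto E_Y$ has norm at most $2|\omega|\|Z_Y\|/m$. Hence (F3) gives

$$\operatorname{Var}\varphi(E_Y)=O(\eta^3),\qquad\operatorname{Var}\ell(Y)=O(\eta^2).$$

Let $\varphi^\circ$ and $\ell^\circ$ be the centered versions of these two variables. Since $Y$ is regular, (13) gives $\mathbb E(R_Y-1)^2=O(\eta^2)$. Thus the event

$$\mathcal E=\{\|E_Y\|\le\sqrt\eta,\ |R_Y-1|\le1/2\}$$

fails with probability $O(\eta)$. On $\mathcal E$,

$$\log R_Y=a+\ell^\circ+\varphi^\circ,\qquad a=\mathbb E\ell(Y)+\mathbb E\varphi(E_Y)-\log\chi.$$

By Chebyshev's inequality, there is an outcome in $\mathcal E$ on which $\log R_Y$, $\ell^\circ$ and $\varphi^\circ$ are all $O(\eta)$. So $a=O(\eta)$.

Consider the residual $R_Y-1-a-\ell^\circ$. On $\mathcal E$, its absolute value is at most $(R_Y-1)^2+|\varphi^\circ|$, which has mean $O(\eta^{3/2})$. Its $L^2$ norm is $O(\eta)$, so by Cauchy–Schwarz the complement of $\mathcal E$ also contributes $O(\eta^{3/2})$. Take $a_Y=1+a-\mathbb E\ell(Y)$. ∎

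### A.6 Proof of Lemma 4

We count sign patterns, as in Alon et al. (1985). Split the columns into $q$ batches of size $q$. By (F2), with probability $1-e^{-\Omega(m)}$, the Gram matrix of the vectors $h_y/\sqrt{2m}$ in every batch has eigenvalues in $[3/4,3/2]$. Condition on such vectors $h_y$. The rows of $\Xi$ are then independent Gaussian vectors.

Each entry has absolute value at most $10^{-3}$ with probability below $10^{-3}$. By Hoeffding's inequality, with probability $1-Ne^{-\Omega(N)}$, at most $1\%$ of the entries in each column are this small.

On this event, any $F$ as in the lemma has the same sign as $\Xi$ on at least $97\%$ of all entries. It therefore does so on at least $97\%$ of the entries of some batch. By slightly perturbing the $\beta_y$, we may assume that $F$ has no zero entry.

Fix a batch. Its $Nq$ entries in (15) are polynomials of degree at most three in

$$N(2d+1)+q(d^2+1)\le5Nd$$

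variables. By (F5), they realize at most $(12eq/(5d))^{5Nd}$ sign patterns. This is at most $2^{Nq/10}$ when $c_1$ is small. Each pattern has at most $2^{Nq/5}$ patterns within relative Hamming distance $0.03$, since the binary entropy of $0.03$ is below $1/5$.

Within the batch, the density of each row of $\Xi$ is at most $2^{q/2}$ times the density of $N(0,\frac32I_q)$. So the batch takes any given sign pattern with probability at most $2^{-Nq/2}$. The probability that some $F$ matches $97\%$ of its signs is thus at most $2^{-Nq/5}$. A union bound over the batches completes the proof. ∎

### A.7 Proof of Corollary 1

For part 1, the choice $r=0$ gives the upper bound, and setting all block parameters equal to $\lambda$ gives the lower bound. Part 3 follows by taking $\lambda=\sqrt K$.

For part 2, put $t=F\sqrt k/\varepsilon$. Since $\lambda_{r+1}^2\le F^2/(2r+2)$, the choice $r=\lfloor t\rfloor$ gives the upper bound. For the lower bound, $C=0$ suffices if $t\le1$ or $K=1$. Otherwise, take $j=\min\{\lfloor K/2\rfloor,\lceil t\rceil\}$ nonzero blocks, each of parameter $F/\sqrt{2j}$. For $r<j$, the expression minimized in $d_*$ is at least $k/\varepsilon^2+t/4$. For $r\ge j$, it is at least $k/\varepsilon^2+j$. ∎

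### A.8 Proof of Theorem 3

Both minors vanish if $V_Y$ has dependent rows. Fix any other nonempty $Y$ with $n=|Y|\le k$. Use $U_Y$ and $W_Y$ from Appendix A.2, and let $\Sigma_Y=U_Y^\top\Sigma U_Y$. The ratio $\det\widetilde L_Y/\det L_Y$ is distributed as $\det(I+F)$, where

$$F=W_Y^{-1}\operatorname{Re}\big(\omega_0\Sigma_Y^{1/2}(GG^*/m-I)\Sigma_Y^{1/2}\big)$$

and $G$ is $n\times m$ standard complex Gaussian.

Let $t=k+\log(4M^k/\delta)$, which is at most $m$ when $A$ is large. By (F1), $\|F\|=O(|\omega_0|\sqrt{t/m})$ with probability at least $1-2e^{-t}$.

Next, $\operatorname{tr}F=\operatorname{tr}(T(GG^*/m-I))$, where $T$ is the Hermitian part of $\omega_0\Sigma_Y^{1/2}W_Y^{-1}\Sigma_Y^{1/2}$. We have $\|T\|\le2|\omega_0|$. After diagonalizing $T$, the trace becomes a sum of $nm$ independent centered exponential variables, with weights of modulus at most $2|\omega_0|/m$. By Bernstein's inequality, $|\operatorname{tr}F|=O(|\omega_0|\sqrt{kt/m})$ with probability at least $1-2e^{-t}$.

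For large $A$, these two events imply $\|F\|\le1/2$ and

$$|\log\det(I+F)|\le|\operatorname{tr}F|+\|F\|_F^2=O\Big(|\omega_0|\sqrt{kt/m}+|\omega_0|^2kt/m\Big)\le\varepsilon.$$

There are at most $M^k$ nonempty sets of size at most $k$, so the total failure probability is at most $4M^ke^{-t}\le\delta$. ∎
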